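# Causal Discovery with the Fewest Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery learns a graph on $n$ variables from conditional independence (CI) tests. Shiragur, Zhang and Uhler showed that $O(n^5)$ tests suffice to learn a coarse representation of the graph, called a CCPG, which equals the graph whenever the graph is identifiable. We show that the optimal deterministic number of tests for this task is $(1+o(1))\,n^4/24$. More generally, let $s$ be the size of the largest undirected clique in the essential graph. Learning the essential graph was known to require $2^{\Omega(s)}$ tests and to be possible with $n^{O(s)}$. We close this gap: for every fixed $s$, the optimal deterministic number of tests is

$$(1+o(1))\,\frac{n^{s+3}}{(s+3)!},$$

and randomization saves at most a constant factor. In particular, no algorithm uses $f(s)\,\mathrm{poly}(n)$ tests. For all $s\le n/2$, we determine the optimum up to a factor $O(n^2)$. The upper bounds extend to any family of hard interventions, with no dependence on the size of the family.

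## 1 Introduction

Causal relations among a collection of variables are commonly modeled by a directed acyclic graph (DAG). Conditional independence relations determine this DAG up to Markov equivalence (Verma & Pearl, 1990), and the equivalence class is described by a partially directed graph, the essential graph (Andersson et al., 1997). The PC algorithm (Spirtes et al., 2000) recovers the essential graph, but the number of CI tests it performs can be exponential in the maximum degree.

Shiragur et al. (2024) showed that large degree is not itself an obstacle. With $O(n^5)$ tests, their algorithm learns a *Causally Consistent Partition Graph* (CCPG) of any DAG, and hence the DAG itself when it is identifiable. Franquesa Monés et al. (2026) extended this approach to learn the whole essential graph with $n^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. They also proved that $2^{\Omega(s)}$ tests are necessary. These results leave open whether identifiable DAGs can be learned with quadratically many tests, and whether the exponent of $n$ must grow with $s$ at all. We therefore ask:

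> *Exactly how many conditional independence tests does causal discovery require?*

We answer this question under the Markov, faithfulness and causal sufficiency assumptions. The table gives worst-case numbers of tests for deterministic algorithms.

| Task | Previous bounds | This paper |
|---|---|---|
| CCPG, or an identifiable DAG | $O(n^5)$ | $(1+o(1))\,n^4/24$, upper and lower bound |
| CCPG with interventions $\mathcal I$ | $O(n^5+\lvert\mathcal I\rvert n^3)$ | at most $n^4/24+O(n^3)$ |
| Essential graph, $s$ fixed | $2^{\Omega(s)}$ to $n^{O(s)}$ | $(1+o(1))\,n^{s+3}/(s+3)!$, upper and lower bound |
| Essential graph, $s\le n/2$ | $2^{\Omega(s)}$ to $n^{O(s)}$ | $2^{\Theta(s\log(n/s))}$ |

The two sides have a common explanation. Suppose the first $t$ vertices of a causal order are known. To continue, an algorithm may have to find one independence among roughly $t(n-t)\binom{n-t}{s}$ candidates. Our algorithm pays for such a search, in an amortized sense, only once for every $s+1$ vertices. Our hard instances force such a search for every $s+1$ vertices, and we show that working from the other end of the order, or from the middle, does not help.

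### 1.1 Related Works

Our algorithm builds on two papers. Shiragur et al. (2024) introduced CCPGs, the strategy of learning prefix vertex sets, and tests that act as proxies for v-structures and for the first Meek rule. Franquesa Monés et al. (2026) allowed larger conditioning sets in these tests and used clique size as a stopping rule. Their bound for one extension of a prefix set, with up to $\ell$ additional conditioning vertices, is $O(n^{\ell+3})$. We use the same two kinds of tests and the same kind of stopping rule. The new parts of our upper bound are the way blocks are split, the amortized analysis that gives the optimal constant, and the treatment of interventions.

Zhang et al. (2024) proved that testing membership in a given equivalence class needs $2^{\Omega(s)}$ tests, and the lower bound of Franquesa Monés et al. uses their technique. These arguments count the tests needed to *verify* an answer, whereas ours counts those needed to *find* it. Mokhtarian et al. (2021) proved a lower bound of $\Omega(n^2+n\Delta2^\Delta)$ in terms of the maximum in-degree $\Delta$. Korhonen et al. (2024) proved lower bounds with a growing exponent for undirected Markov networks, when the size of the tests is restricted.

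Our hard instances start from the known fact that a complete DAG with one edge removed has just one independence; see Harviainen et al. (2026) and the references there. We remove linearly many edges while keeping a single independence for each.

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 gives a procedure for splitting a set of vertices, and Section 5 uses it to prove the upper bounds. Section 6 supplies the step that handles interventions. Section 7 proves the lower bounds, and Section 8 discusses what remains open. Supporting lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Graph Definitions

Throughout, $\mathcal G$ is a DAG on a set $V$ of $n$ vertices. We write $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for parents, ancestors and descendants. Square brackets add the vertex itself, as in $\mathrm{Des}[v]=\mathrm{Des}(v)\cup\{v\}$. For sets of vertices we take unions.

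The *sources* of $B\subseteq V$ are $\mathrm{src}(B)=\{v\in B:\mathrm{Anc}(v)\cap B=\varnothing\}$. A set $S$ is a *prefix set* if $\mathrm{Anc}[S]=S$. A *v-structure* is a triple $a\to w\leftarrow b$ with $a,b$ nonadjacent. An edge $a\to b$ is *covered* if $\mathrm{Pa}(b)=\mathrm{Pa}[a]$.

### 2.2 D-Separation and Conditional Independence

An interior vertex of a path is a *collider* if both of its edges on the path point into it. A path is *active* given $Z$ if all its colliders are in $\mathrm{Anc}[Z]$ and its other interior vertices are outside $Z$. For disjoint sets $X,Y,Z$ with $X,Y$ nonempty, we write $X\perp Y\mid Z$ if no active path joins $X$ to $Y$. For vertices $a,b$, the notation $a\perp b\mid Z$ always means that we condition on $Z\setminus\{a,b\}$.

A *walk* may repeat vertices and edges. It is *open* given $Z$ if every collider occurrence is in $Z$ and every other interior occurrence is outside $Z$. We use four standard facts, for distinct $a,b\notin Z$ (see Lauritzen, 1996; Shachter, 1998).

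- **(F1)** $a\not\perp b\mid Z$ if and only if some walk from $a$ to $b$ is open given $Z$.
- **(F2)** An active path or open walk from $a$ to $b$ lies in $\mathrm{Anc}[Z\cup\{a,b\}]$.
- **(F3)** If $a\perp b\mid Z$ and $A$ is a prefix set containing $a,b$, then $a\perp b\mid Z\cap A$. Indeed, a path active given $Z\cap A$ lies in $A$ by (F2), so it is active given $Z$.
- **(F4)** If $\mathrm{Pa}(b)\subseteq Z$ and $\mathrm{Des}(b)$ is disjoint from $Z\cup\{a\}$, then $a\perp b\mid Z$.

**Setup.** The data distribution is Markov and faithful to an unknown DAG $\mathcal G$, and CI tests are exact. Thus a test reports whether $X\perp Y\mid Z$. Algorithms access the data only through tests. Every DAG admits a faithful distribution (Spirtes et al., 2000), so every DAG is a possible input.

Our algorithm uses only tests with $|X|=|Y|=1$. It stores the answers, so it never performs the same test twice. Our lower bounds allow arbitrary $X,Y,Z$.

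### 2.3 Interventions

A hard intervention on $I\subseteq V$ produces the DAG $\mathcal G^I$, in which all edges into $I$ are deleted. We are given a possibly empty family $\mathcal I$ of interventions with known targets. As in Shiragur et al. (2024), each interventional distribution is faithful to $\mathcal G^I$, and we may test d-separation in $\mathcal G^I$, written $\perp_I$.

We say that $I$ *cuts* $B$ if both $B\cap I$ and $B\setminus I$ are nonempty. A set is *uncut* if no $I\in\mathcal I$ cuts it. An edge is *unintervened* if its pair of endpoints is uncut.

### 2.4 Essential Graphs and Covered Edges

Two DAGs are *Markov equivalent* if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). It also holds exactly when one can be reached from the other by successively reversing covered edges (Chickering, 1995).

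DAGs $\mathcal G,\mathcal H$ are *$\mathcal I$-equivalent* if $\mathcal G^I$ and $\mathcal H^I$ are Markov equivalent for all $I\in\mathcal I\cup\{\varnothing\}$ (Hauser & Bühlmann, 2012). The *essential graph* $\mathcal E_{\mathcal I}(\mathcal G)$ is obtained from $\mathcal G$ by making an edge undirected whenever some $\mathcal I$-equivalent DAG reverses it.

Let $s_{\mathcal I}(\mathcal G)\ge1$ be the largest number of vertices that are pairwise joined by undirected edges. Thus $s_{\mathcal I}(\mathcal G)=1$ exactly when $\mathcal G$ is identifiable. We omit the subscript when $\mathcal I=\varnothing$.

## 3 Main Results

We first recall the representation to be learned.

**Definition 3.1 (CCPG and $\mathcal I$-CCPG; Shiragur et al., 2024).** An *$\mathcal I$-CCPG* of $\mathcal G$ is a partition $V_1,\dots,V_p$ of $V$ and a DAG $\mathcal D$ on $\{1,\dots,p\}$ with the following properties.

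- **Intra-component.** Each $V_i$ has exactly one source. If $|V_i|>1$, then $V_i$ contains both endpoints of an unintervened covered edge of $\mathcal G$.
- **Inter-component.** If $\mathcal G$ has an edge from $V_i$ to $V_j$ with $i\ne j$, then $i\to j$ in $\mathcal D$. If $i\to j$ in $\mathcal D$, then $i<j$ and $V_i$ contains a parent of the source of $V_j$.

A *CCPG* is an $\mathcal I$-CCPG with $\mathcal I=\varnothing$.

**Theorem 3.2 (Learning a CCPG).** *A deterministic polynomial-time algorithm outputs an $\mathcal I$-CCPG of any DAG using at most $n^4/24+O(n^3)$ CI tests. The implied constant does not depend on $\mathcal I$.*

The same algorithm, allowed to run further, learns everything that is identifiable.

**Theorem 3.3 (Learning the Essential Graph).** *Let $s=s_{\mathcal I}(\mathcal G)$. A deterministic algorithm, which is not given $s$, outputs $\mathcal E_{\mathcal I}(\mathcal G)$ using at most*

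$$\frac{n^{s+3}}{(s+3)!}+O_s(n^{s+2})$$

*CI tests. The number of tests is also $O\big(n^3\sum_{j\le s}\binom nj\big)$, with an absolute implied constant.*

Both leading terms are optimal, even for algorithms that know $s$.

**Theorem 3.4 (Lower Bound).** *Fix $s\ge1$ and let $\mathcal I=\varnothing$. Consider algorithms that output $\mathcal E(\mathcal G)$ for every $n$-vertex DAG with $s(\mathcal G)\le s$.*

1. *Every deterministic algorithm needs at least $(1-o(1))\,n^{s+3}/(s+3)!$ CI tests in the worst case.*
2. *Every randomized algorithm with success probability at least $2/3$ needs $\Omega_s(n^{s+3})$ CI tests in the worst case.*

*The bounds for $s=1$ also hold for algorithms that output a CCPG.*

A second lower bound allows $s$ to grow with $n$.

**Theorem 3.5 (Lower Bound for Large Cliques).** *For $1\le s\le n/2$, every randomized algorithm as in Theorem 3.4 needs at least $\frac{s(n-s)}3\binom ns-1$ CI tests in the worst case.*

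Since $\sum_{j\le s}\binom nj\le(s+1)\binom ns$ for $s\le n/2$, these theorems combine as follows.

**Corollary 3.6 (The Number of CI Tests in Causal Discovery).** *Let $Q(n,s)$ be the optimal worst-case number of CI tests for deterministically learning $\mathcal E(\mathcal G)$ when $s(\mathcal G)\le s$. For fixed $s$,*

$$\lim_{n\to\infty}\frac{Q(n,s)}{n^{s+3}}=\frac1{(s+3)!}.$$

*Uniformly over $1\le s\le n/2$, as $n\to\infty$, $Q(n,s)$ lies between $\Omega\big(sn\binom ns\big)$ and $O\big(sn^3\binom ns\big)$. In particular, $\log Q(n,s)=\Theta(s\log(n/s))$.*

### 3.1 Statements for Finding Descendants

Two lemmas let us turn a single independence into a set that is closed under taking descendants. The first is a version of the closure property of proxy v-structures in Shiragur et al. (2024) and Franquesa Monés et al. (2026). Both are proved in Appendix A.

**Lemma 3.7 (Descendants of Colliders).** *Suppose $a,b\notin Z$ and $a\perp b\mid Z$. Then*

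$$D=\{w\notin Z\cup\{a,b\}:\ a\not\perp b\mid Z\cup\{w\}\}$$

*contains every common child of $a$ and $b$, and $\mathrm{Des}[D]=D$.*

**Lemma 3.8 (Descendants from Parents).** *Suppose $\mathrm{Pa}(R)\subseteq Z\cup R$ and $\mathrm{Des}[R]\cap Z=\varnothing$. A vertex $y\notin Z\cup R$ belongs to $\mathrm{Des}(R)$ if and only if $y\not\perp x\mid Z$ for some $x\in R$.*

## 4 Splitting a Block

A *block* is a pair $(S,B)$ of disjoint sets such that $B\neq\varnothing$ and both $S$ and $S\cup B$ are prefix sets. Every directed path between two vertices of $B$ then stays in $B$.

A *split* is a nonempty proper subset $D\subset B$ with $\mathrm{Des}(D)\cap B\subseteq D$. It produces two smaller blocks, $(S,B\setminus D)$ and $(S\cup(B\setminus D),D)$.

### 4.1 Algorithm for Splitting

For $w\in B$, define

$$N(w)=\{w\}\cup\{x\in(S\cup B)\setminus\{w\}:\ x\not\perp w\mid S\}.$$

Algorithm 1 first tries two inexpensive ways of splitting. It then searches for independences in rounds of increasing cost, up to a cap $k$. All choices are made in a fixed order.

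> **Algorithm 1: Splitting a Block**
>
> **Input:** a block $(S,B)$ and a cap $k\in\{1,2,\dots,\infty\}$.
>
> 1. Compute $N(w)$ for all $w\in B$. Choose $w_0$ minimizing $|N(w_0)|$, and let $A=\{w\in B:N(w)=N(w_0)\}$. If $A\ne B$, **return** $B\setminus A$.
> 2. If some $I\in\mathcal I$ cuts $B$, **return** the split given by Lemma 6.1.
> 3. Let $P=N(w_0)\cap S$, and let $H$ be the complete undirected graph on $B$.
> 4. For rounds $j=1,2,\dots,k$:
>
>    **(a)** For each edge $ab$ of $H$, search for $T\subseteq B\setminus\{a,b\}$ with $|T|=j-1$ and $a\perp b\mid S\cup T$. If there is one, take the first, delete $ab$ from $H$, and compute
>    $$D=\{w\in B\setminus(T\cup\{a,b\}):\ a\not\perp b\mid S\cup T\cup\{w\}\}.$$
>    If $D\neq\varnothing$, **return** $D$.
>
>    **(b)** For each $w\in B$ in turn, *scan* $w$: test $u\perp w\mid S\cup T$ for all $u\in P$ and all $T\subseteq B\setminus\{w\}$ with $|T|=j$. At the first independence, compute $R=\{x\in B\setminus T:u\perp x\mid S\cup T\}$ and **return**
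>    $$R\cup\{y\in B\setminus(T\cup R):\ y\not\perp x\mid S\cup T\text{ for some }x\in R\}.$$
>
>    **(c)** If $H$ has no clique on $j+1$ vertices, leave the loop.
> 5. Declare the block *final*, and record $P$ and $H$.

### 4.2 Correctness and Guarantees

The lemmas of this section are proved in Appendix B. Call a block *rooted* if $B$ has a unique source $r$ and $\mathrm{Pa}(B)\setminus B=\mathrm{Pa}(r)$.

**Lemma 4.1.** *If $A\neq B$ in Step 1, then $B\setminus A$ is a split. Otherwise the block is rooted, and $N(w)=B\cup\mathrm{Pa}(r)$ for every $w\in B$. In particular, $P=\mathrm{Pa}(r)$.*

**Theorem 4.2.** *Every set returned by Algorithm 1 is a split.*

*Proof.* Steps 1 and 2 are covered by Lemmas 4.1 and 6.1. Step 4(a) is covered by Lemma 3.7, since $a\notin D$.

Consider Step 4(b), and put $Z=S\cup T$. We check the hypotheses of Lemma 3.8. Suppose $x\in R$ has a parent $v\notin Z\cup R$. Then $v\in B\setminus(T\cup R)$, so some walk from $u$ to $v$ is open given $Z\setminus\{u\}$. Appending $v\to x$ keeps it open, contradicting $x\in R$. Hence $\mathrm{Pa}(R)\subseteq Z\cup R$.

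Next let $x\in R$ and $T'=T\cap\mathrm{Anc}(x)$. Applying (F3) to the prefix set $S\cup\mathrm{Anc}[x]$ gives $u\perp x\mid S\cup T'$. We cannot have $T'=\varnothing$, because $u\in N(x)$. We cannot have $0<|T'|<j$, because an earlier round would have returned. So $T\subseteq\mathrm{Anc}(x)$ for every $x\in R$. Since $\mathcal G$ is acyclic and $S$ is a prefix set, $\mathrm{Des}[R]\cap Z=\varnothing$.

By Lemma 3.8, the returned set is $\mathrm{Des}[R]\cap B$. It contains $w$ and avoids the nonempty set $T$, so it is a split. ∎

### 4.3 Relation to Undirected Cliques

Suppose the algorithm reaches Step 3, so the block is rooted and uncut. Call $w\in B$ *regular* if $P\subseteq\mathrm{Pa}(w)$ and $\mathrm{Pa}(w)\cap B$ is a possibly empty clique. The *core* of the block is

$$K=\{w\in B:\ \text{every vertex of }\mathrm{Anc}[w]\cap B\text{ is regular}\}.$$

Equivalently, $w\in K$ if and only if $w$ is regular and $\mathrm{Pa}(w)\cap B\subseteq K$. The core contains $r$, the graph $\mathcal G[K]$ is connected, and $S\cup K$ is a prefix set. Let $\omega$ be the size of the largest clique of $\mathcal G[K]$.

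**Lemma 4.3.** *Every edge of $\mathcal G[K]$ is undirected in $\mathcal E_{\mathcal I}(\mathcal G)$. In particular, $\omega\le s_{\mathcal I}(\mathcal G)$.*

**Lemma 4.4.** *Algorithm 1 enters round $j$ only if $j\le\omega$. If $\omega\le k$ and the block is declared final, then $B=K$ and $H$ is the skeleton of $\mathcal G[B]$.*

## 5 Learning CCPG Representations and Essential Graphs

The full algorithm splits blocks until all of them are final.

> **Algorithm 2: Learning an Ordered Partition**
>
> **Input:** a cap $k$.
>
> 1. Start with the ordered partition whose only part is $V$.
> 2. While some part is not final, take the first such part $B$, let $S$ be the union of the earlier parts, and run Algorithm 1 on $(S,B)$. If it returns $D$, replace $B$ by $B\setminus D$ followed by $D$.
> 3. **Return** the final parts $V_1,\dots,V_p$, with their recorded sets $P_i$ and graphs $H_i$.

By Theorem 4.2, every initial union of parts is a prefix set. There are at most $n-1$ splits, and so at most $2n-1$ calls to Algorithm 1.

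The algorithm behaves identically on $\mathcal I$-equivalent DAGs, so each initial union is a prefix set in all of them. Consequently:

$$\text{every edge between different parts is directed in }\mathcal E_{\mathcal I}(\mathcal G).\tag{1}$$

Say that a scan *fails* if it finds no independence. Failed scans dominate the cost. The next lemma shows that they are well spaced.

**Lemma 5.1 (Spacing).** *Suppose a scan of $w$ fails in round $h$ of a call on $(S,B)$, and a later call on $(S',B')$ also scans $w$. Then either $S'=S$ or $|S'|\ge|S|+h+1$.*

*Proof.* The partition is only refined, so $B'\subseteq B$ and $S\subseteq S'\subseteq S\cup B$. Suppose $T=S'\setminus S$ is nonempty. Let $r,P,K$ refer to the first call and $r'$ to the second.

Since $S'$ is a prefix set, $r\in T$. The core is connected by undirected edges (Lemma 4.3), so (1) gives $K\subseteq T$. By Lemma 4.4, $K$ contains a clique of size $h$. Thus, if $|T|\le h$, then $T=K$ is a clique of size exactly $h$.

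In that case the failed scan tried $T$, and found $u\not\perp w\mid S'$ for every $u\in P$. Lemma 4.1, applied to $(S',B')$, gives $P\subseteq\mathrm{Pa}(r')$. Also, $\mathrm{Pa}(r')\cap B\subseteq S'\cap B=K$, which is a clique. Hence $r'$ is regular in the first block and all its parents in $B$ belong to $K$. So $r'\in K\subseteq S'$, contradicting $r'\in B'$. ∎

**Theorem 5.2.** *Let $h=\min\{k,s_{\mathcal I}(\mathcal G)\}$. Algorithm 2 performs at most*

$$\binom{n+h+1}{h+3}+O_h(n^{h+2})=\frac{n^{h+3}}{(h+3)!}+O_h(n^{h+2})$$

*CI tests. The number of tests is also $O\big(n^3\sum_{j\le h}\binom nj\big)$.*

*Proof.* By Lemmas 4.3 and 4.4, no call goes beyond round $h$. The costs within one call are as follows.

- Steps 1 and 2, and the construction of the set returned in Step 4(b), use $O(n^2)$ tests.
- The searches in round $j$ use at most $n^2\binom n{j-1}$ tests in Step 4(a) and at most $n^2\binom nj$ in Step 4(b).
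- The sets $D$ in Step 4(a) use at most $n$ tests per deleted edge, so at most $n^3$ in total. No edge is deleted in round 1, by Lemma 4.1.

Summing over the calls gives the second bound. For the first, note that one scan uses at most $n^{h+1}$ tests and that a call has at most one successful scan. Apart from the failed scans of round $h$, a call therefore uses $O_h(n^{h+1})$ tests. This contributes $O_h(n^{h+2})$ overall.

It remains to count the failed scans of round $h$. The sets $S$ that occur form a chain, so each is determined by its size $t$. For fixed $w$ and $t$, all round-$h$ scans of $w$ together use at most

$$g(t)=t\binom{n-t-1}{h}$$

distinct tests. Termwise comparison gives

$$g(t)\le\frac1{h+1}\sum_{z=t-h}^{t}(z+h)\binom{n-z-1}{h}.$$

By Lemma 5.1, the intervals $[t-h,t]$ that arise from failed round-$h$ scans of a fixed $w$ are disjoint. Number the vertices from $1$ to $n$ consistently with the final partition. If $w$ contributes a term with index $z$, then its number exceeds $t\ge z$. So at most $n-z$ vertices contribute that term. The total is at most

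$$\sum_{z=-h}^{n-1}\frac{(z+h)(n-z)}{h+1}\binom{n-z-1}{h}=\sum_{z=-h}^{n-1}(z+h)\binom{n-z}{h+1}=\binom{n+h+1}{h+3}.\qquad∎$$

*Proof of Theorem 3.2.* Run Algorithm 2 with $k=1$, and put $i\to j$ in $\mathcal D$ when $V_i\cap P_j\ne\varnothing$. The running time is polynomial in $n$ and $|\mathcal I|$, and Theorem 5.2 bounds the number of tests.

**Intra-component property.** A final block is rooted, so it has one source $r$. Suppose $|V_i|>1$. If its core were $\{r\}$, then $\omega=1$ and Lemma 4.4 would give $V_i=\{r\}$. So the core has a second vertex $x$ in topological order. Its parents are exactly $P_i\cup\{r\}$, so $r\to x$ is covered. This edge is unintervened because $V_i$ is uncut.

**Inter-component property.** By Lemma 4.1, $P_j$ equals both $\mathrm{Pa}(V_j)\setminus V_j$ and the parent set of the source of $V_j$. It lies in earlier parts. This gives both required implications. ∎

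*Proof of Theorem 3.3.* Run Algorithm 2 with $k=\infty$. By Lemma 4.4, each $V_i$ equals its core and has skeleton $H_i$. The edges entering $V_i$ are therefore exactly the edges $u\to w$ with $u\in P_i$ and $w\in V_i$. These are directed in $\mathcal E_{\mathcal I}(\mathcal G)$ by (1), while the edges of $H_i$ are undirected by Lemma 4.3. Together they form $\mathcal E_{\mathcal I}(\mathcal G)$. Theorem 5.2 bounds the number of tests. ∎

## 6 Interventions

Algorithm 1 consults an intervention only when it cuts the current block. The following lemma shows that this always produces a split. Interventions are thus consulted at most $n-1$ times, which is why $|\mathcal I|$ does not appear in our bounds.

**Lemma 6.1.** *If $(S,B)$ is a block and $I\in\mathcal I$ cuts $B$, then a split can be found with $O(n^2)$ CI tests.*

*Proof.* For each $x\in B\setminus I$, compute

$$T_x=\{v\in B\cap I:\ v\not\perp_I x\mid\varnothing\}.$$

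Vertices of $I$ have no parents in $\mathcal G^I$, so $T_x$ is the set of ancestors of $x$ in $\mathcal G^I$ that lie in $B\cap I$. Let $T$ be a smallest set among the $T_x$, and let $R=\{x\in B\setminus I:T_x=T\}$.

Let $v\in B$ be a parent of some $x\in R$. The edge $v\to x$ is present in $\mathcal G^I$. If $v\in I$, then $v\in T$. Otherwise $T_v\subseteq T_x$, so $v\in R$ by minimality. Hence $\mathrm{Pa}(R)\subseteq S\cup T\cup R$.

If $T=\varnothing$, then $S\cup R$ is a prefix set. As $R$ is nonempty and avoids $B\cap I$, the set $B\setminus R$ is a split.

If $T\ne\varnothing$, note that every vertex of $T$ is an ancestor of every vertex of $R$. So $\mathrm{Des}[R]$ avoids $S\cup T$, and Lemma 3.8 computes $\mathrm{Des}[R]\cap B$ with at most $n^2$ observational tests. This set contains $R$ and avoids $T$, so it is a split. ∎

## 7 Lower Bounds

In this section $\mathcal I=\varnothing$. We call a test *true* if the independence it asks about holds.

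### 7.1 A Family with Few Independences

Fix $s\ge1$, put $q=s+1$, and write $n=2+Lq+\rho$ with $0\le\rho\le s$. A *layout* first arranges $V$ as

$$u_0,\ x_0,\ C_1,\ x_1,\ C_2,\ x_2,\ \dots,\ C_L,\ x_L,\ C_{L+1},$$

where $u_0$ and the $x_\ell$ are single vertices, $C_1,\dots,C_L$ are sets of size $s$, and $|C_{L+1}|=\rho$. Let $W_\ell$ be the set of vertices up to and including $x_\ell$. The layout also chooses a vertex $u_\ell\in W_{\ell-1}$ for each $1\le\ell\le L$. Repetitions are allowed.

Order each $C_\ell$ by vertex label. The DAG of the layout is the complete DAG in the resulting order, with the edges $u_\ell\to x_\ell$ removed for $0\le\ell\le L$. The lemmas of this section are proved in Appendix C.

**Lemma 7.1.** *The DAG $\mathcal G$ of a layout has $s(\mathcal G)\le s$. Up to exchanging the two sides, its only true tests are*

$$\tau_\ell:\quad u_\ell\perp x_\ell\mid W_\ell\setminus\{u_\ell,x_\ell\},\qquad 0\le\ell\le L.$$

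A test $a\perp b\mid Z$ has *level* $\ell$ if $|Z\cup\{a,b\}|=2+\ell q$. All other tests are false for every layout. We may assume that algorithms do not ask them.

We reveal a layout gradually from both ends. For indices $i<j$, a *state* records

- $u_0,x_0$ and $(C_\ell,x_\ell,u_\ell)$ for $1\le\ell\le i$, and
- $(x_\ell,u_\ell,C_{\ell+1})$ for $j\le\ell\le L$.

A state determines $\tau_\ell$ for $\ell\le i$ and for $\ell\ge j$. The remaining levels are *hidden*, and $i+1$ and $j-1$ are the *frontier* levels. The unplaced vertices form the set $M=W_j\setminus(W_i\cup\{x_j\})$. Put

$$t=|W_i|,\qquad m=|M|=(j-i)q-1.$$

A *completion* is a layout that agrees with the state. It arranges $M$ as $C_{i+1},x_{i+1},\dots,x_{j-1},C_j$, subject only to $u_j\notin C_j$, and it chooses $u_{i+1},\dots,u_{j-1}$.

Fix $0<\varepsilon<1/2$, and call a state *large* if $t,m\ge\varepsilon n/2$. In Sections 7.1–7.3, implied constants may depend on $s$ and $\varepsilon$, and $n$ is sufficiently large.

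**Lemma 7.2.** *In a uniformly random completion of a large state, a fixed test is true with probability $O(n^{-s-2})$ if it has a frontier level, and $O(n^{-2s-3})$ if it has any other hidden level. Consequently, any fixed essential graph is correct with probability $o(1)$.*

There are two ways to extend a state, one for each *side*.

- A *top move* specifies $(C_{i+1},x_{i+1},u_{i+1})$ and changes $(t,m)$ to $(t+q,m-q)$.
- A *bottom move* specifies $(x_{j-1},u_{j-1},C_j)$ and changes $(t,m)$ to $(t,m-q)$.

Each move determines the true test of one frontier level, which we call the test of that move. A *successor* of a move is the test of any move available on the same side immediately afterwards.

**Lemma 7.3.** *The following hold in a large state.*

1. *Each test belongs to at most two moves. The numbers of distinct tests of top and bottom moves are*
$$N_{\rm top}=\frac{t\,m^{s+1}}{s!}+O(n^{s+1}),\qquad N_{\rm bot}=\frac{(t+m/2)\,m^{s+1}}{s!}+O(n^{s+1}).$$
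2. *A move on one side removes $O(n^{s+1})$ moves from the other side. It creates no new moves there and does not change the tests of the remaining ones.*
3. *Each test is a successor of $O(n)$ moves.*

### 7.2 Deterministic Algorithms

*Proof of Theorem 3.4(1).* We play an adversary against a correct deterministic algorithm. Start from any state with $j=L$ and $t=\varepsilon n+O(1)$, so that $m=(1-\varepsilon)n+O(1)$. Put $\theta=n^{s+3/2}$. Call a move *live* if its test has not been asked.

**The adversary.** It answers "dependent" at hidden levels and answers according to the state at all other levels. After each answer, as long as some side has at most $\theta$ live moves, it makes a live move on that side. It chooses one with the fewest successors among the tests already asked. Because only live moves are made, all earlier answers at non-hidden levels agree with the state.

The game ends when the algorithm halts, when $n^{s+3}$ tests have been answered, or when $m<\varepsilon n$. These conditions are checked after the adversary has finished responding to a test.

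**The adversary can always move.** Suppose it moves on a side that has at least $\theta/2$ live moves. By Lemma 7.3(3) and averaging, the number of already asked successors of the chosen move is at most

$$\frac{O(n)\cdot n^{s+3}}{\theta/2}=O(n^{5/2})=O(\theta).$$

So that side becomes *fresh*: all but $O(\theta)$ of its $\Theta(n^{s+2})$ moves are live. A fresh side has more than $\theta$ live moves, and by Lemma 7.3(2) it stays fresh after a move on the other side.

Initially both sides have more than $\theta$ live moves. Suppose this holds before some test. The test removes at most two live moves, and a move removes $O(n^{s+1})=o(\theta)$ from the other side. The adversary therefore responds with at most one move per side, each chosen among at least $\theta/2$ live moves. Afterwards both sides again have more than $\theta$ live moves. In particular, $m\ge\varepsilon n-O(1)$ throughout, so all states are large.

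**The answers are consistent.** When the game ends, make one extra move on each side by the same rule. Both sides are now fresh, so only $O(\theta)$ asked tests of frontier level can be true in any completion. By Lemma 7.2, a random completion contradicts some answer with probability at most

$$O(\theta\,n^{-s-2})+O(n^{s+3}\,n^{-2s-3})=o(1).$$

Thus almost all completions are consistent with the answers. By Lemma 7.2 they do not all have the same essential graph, so the algorithm cannot have halted. If $n^{s+3}$ tests were answered, we are done. Otherwise the game ended with $m<\varepsilon n$.

**Counting the tests.** Consider the moves made during the game, excluding the two extra ones. At each top or bottom move, at least $N_{\rm top}-\theta$ or $N_{\rm bot}-\theta$ tests of its level had been asked, respectively. Different moves have different levels, so these counts add. Define

$$\Phi(t,m)=\frac{t\,m^{s+2}}{(s+2)!}+\frac{m^{s+3}}{(s+3)!}.$$

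Since $q=s+1$, Taylor expansion gives

$$\Phi(t,m)-\Phi(t+q,m-q)=\frac{t\,m^{s+1}}{s!}+O(n^{s+1}),$$

$$\Phi(t,m)-\Phi(t,m-q)=\Big(t+\frac m{s+2}\Big)\frac{m^{s+1}}{s!}+O(n^{s+1}).$$

By Lemma 7.3(1), the number of tests counted for each move is at least the decrease in $\Phi$, minus $O(\theta)$. There are at most $n$ moves, and $n\theta=o(n^{s+3})$. Initially $\Phi\ge((1-\varepsilon)^{s+3}-o(1))\,n^{s+3}/(s+3)!$, and at the end $\Phi\le\varepsilon n^{s+3}$. On any consistent completion, the algorithm therefore performs at least

$$\Big(\frac{(1-\varepsilon)^{s+3}}{(s+3)!}-\varepsilon-o(1)\Big)n^{s+3}$$

tests. Since $\varepsilon$ can be arbitrarily small, the bound follows. ∎

### 7.3 Randomized Algorithms

*Proof of Theorem 3.4(2).* We use Yao's (1977) principle and a standard simulation that reveals the input in stages. Take $\varepsilon=1/4$, let $\sigma_0$ be a starting state as above, and draw a uniformly random completion. It suffices to bound the success probability of deterministic algorithms on this distribution.

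Let $E=\lfloor n/(4q)\rfloor$. For $e\le E$, let $\sigma_e$ be the state obtained by revealing $e$ further moves of the drawn layout on each side. These states are large. Conditional on $\sigma_e$, the layout is a uniform completion of $\sigma_e$.

Let $\lambda=\lfloor\delta n^{s+2}\rfloor$ for a small constant $\delta>0$. Consider an algorithm that always halts after fewer than $\lambda E/2$ tests. Simulate it in epochs $e=0,\dots,E-1$. In epoch $e$, answer "dependent" at the hidden non-frontier levels of $\sigma_e$, and answer truthfully at all other levels. End the epoch after $\lambda$ tests or at the first true frontier test. In the latter case call the epoch *short*. If the algorithm halts, the remaining epochs are empty.

The transcript before epoch $e$ is determined by $\sigma_e$. So is the list of at most $\lambda$ tests that the algorithm would ask next if every test of hidden level were answered "dependent". The tests of epoch $e$ form an initial segment of this list. Lemma 7.2 and a union bound give two conclusions.

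- Each epoch is short with probability $O(\delta)$, which is at most $1/10$ for small $\delta$.
- The simulation ever gives a wrong answer with probability $O(E\lambda\,n^{-2s-3})=o(1)$.

By Markov's inequality, with probability at least $4/5$ at most half of the epochs are short. In that event the algorithm halts within the simulation. Any output produced within the simulation is determined by $\sigma_E$, so by Lemma 7.2 a correct one is produced with probability $o(1)$. The real success probability is therefore at most $1/5+o(1)$. Since $\lambda E/2=\Omega_s(n^{s+3})$, the bound follows.

Finally, a DAG with $s(\mathcal G)=1$ has no covered edge. Every CCPG of it has singleton components, with $\mathcal D$ a copy of $\mathcal G$. An algorithm for CCPGs thus learns every such DAG, so both lower bounds for $s=1$ apply to it. ∎

### 7.4 Large Undirected Cliques

*Proof of Theorem 3.5.* Choose a uniformly random ordering $v_1,\dots,v_n$ of $V$. From the complete DAG in this order, remove $v_p\to v_{p+1}$ for all $p\in\{s,s+2,s+4,\dots\}$ with $p\le n-s$. At least one edge is removed, and at most $s$ vertices follow the last removed pair.

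Consider a removed pair. In every Markov equivalent DAG, its common children are exactly the later vertices, because v-structures are preserved. Each earlier vertex is then a parent of some member of the pair. By acyclicity, every edge from $\{v_1,\dots,v_{p+1}\}$ to a later vertex keeps its direction. So an undirected clique with more than one vertex lies either after the last pair or among the first $s+1$ vertices, two of which are nonadjacent. Hence $s(\mathcal G)\le s$.

A set separating $v_p$ and $v_{p+1}$ must contain all their common parents and none of their common children. It must therefore be $\{v_1,\dots,v_{p-1}\}$, whose size lies between $s-1$ and $n-s-1$. Different pairs have separating sets of different sizes, so only tests between single vertices can be true. Each fixed test is thus true with probability at most $1/N$, where

$$N=\binom n2\binom{n-2}{s-1}=\frac{s(n-s)}2\binom ns.$$

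Every DAG in the family has a true test, so each fixed essential graph is also correct with probability at most $1/N$.

Take a deterministic algorithm that makes at most $Q$ tests, and follow the run in which every answer is "dependent". The actual run differs from it with probability at most $Q/N$. Its output is correct with probability at most $1/N$. So the success probability is at most $(Q+1)/N$. By averaging, the same bound holds for randomized algorithms, and success probability $2/3$ requires $Q\ge2N/3-1$. ∎

## 8 Discussion

We determined the number of CI tests that deterministic algorithms need to learn a CCPG, and to learn an essential graph with bounded undirected cliques, including the leading constants. The lower bounds show that locating independences is costly even when every edge is identifiable.

Several questions remain. We do not know the optimal constant for randomized algorithms, and our bounds differ by a factor $O(n^2)$ when $s$ grows with $n$. Our hard instances are almost complete graphs, so bounds that account for both sparsity and clique size would be useful. Finally, all our results concern exact tests. The algorithm conditions on large sets, and we make no claim about its finite-sample performance.

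## Appendix A. Useful Lemmas

### A.1 Proof of Lemma 3.7

A common child $w$ of $a,b$ is not in $Z$, since $a\perp b\mid Z$. The path $a\to w\leftarrow b$ is active given $Z\cup\{w\}$, so $w\in D$.

Now let $w\in D$, and take a walk from $a$ to $b$ that is open given $Z\cup\{w\}$. It must visit $w$, since otherwise it would be open given $Z$. Every visit to $w$ is a collider. Let $\alpha$ be the part from $a$ to the first visit, and let $\beta$ be the part from $b$ backwards to the last visit. Both walks are open given $Z$ and end with an edge into $w$.

We claim that $\mathrm{Des}(w)$ avoids $Z\cup\{a,b\}$. Otherwise let $\gamma$ be a shortest directed path from $w$ to this set. According to whether $\gamma$ ends in $Z$, at $b$, or at $a$, consider the concatenation $\alpha\gamma\gamma^{-1}\beta^{-1}$, $\alpha\gamma$, or $\beta\gamma$. It joins $a$ and $b$ and is open given $Z$, a contradiction.

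Finally, let $y\in\mathrm{Des}(w)$ and let $\gamma$ be a directed path from $w$ to $y$. By the claim and acyclicity, $y\notin\mathrm{Anc}[Z\cup\{a,b,w\}]$. By (F2), $y$ lies on neither $\alpha$ nor $\beta$. The path $\gamma$ avoids $Z$, so $\alpha\gamma\gamma^{-1}\beta^{-1}$ is open given $Z\cup\{y\}$. Hence $y\in D$. ∎

### A.2 Proof of Lemma 3.8

A directed path from $x\in R$ to $y$ avoids $Z$, so it is active given $Z$.

Conversely, suppose $y\notin\mathrm{Des}[R]$ and some path from $x\in R$ to $y$ is active given $Z$. By the hypotheses, $A=R\cup(V\setminus\mathrm{Des}[R])$ is a prefix set containing $Z\cup\{x,y\}$. By (F2), the path lies in $A$. Let $z$ be its first vertex outside $R$, and let $x'\in R$ be the preceding vertex. Since $z\notin\mathrm{Des}[R]$, their edge is $z\to x'$. Hence $z\in Z$, and in particular $z\ne y$. So $z$ is an interior non-collider in $Z$, a contradiction. ∎

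## Appendix B. Missing Proofs for Splitting a Block

### B.1 Proof of Lemma 4.1

For $w\in B$, put $U_w=\mathrm{Anc}[w]\cap B$. We claim that

$$N(w)\cap B=\mathrm{Des}[U_w]\cap B,\qquad N(w)\cap S=\mathrm{Pa}(U_w)\cap S.\tag{2}$$

Take a path from $w$ to $x\in S\cup B$ that is active given $S\setminus\{x\}$. By (F2) it lies in $S\cup B$. Its first vertex in $S$, if there is one, has an edge pointing back along the path into $B$. That vertex cannot be a collider, so it must be the endpoint $x$. All interior vertices are therefore in $B$. None is a collider, because $B$ is disjoint from $\mathrm{Anc}[S]=S$.

If $x\in B$, it follows that $x$ and $w$ have a common ancestor in $B$, possibly one of themselves. If $x\in S$, the path is directed from $x$ to $w$ through $B$. Conversely, either configuration gives an active path. This proves (2).

If $v\to w$ is an edge within $B$, then $U_v\subseteq U_w$, so $N(v)\subseteq N(w)$. By the minimality of $|N(w_0)|$, every parent in $B$ of a vertex of $A$ belongs to $A$. Thus $B\setminus A$ is a split whenever it is nonempty.

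Suppose $A=B$. Then all the sets $N(w)$ coincide, and so they contain $B$. For a source $r$ we have $U_r=\{r\}$, and (2) gives $B\subseteq\mathrm{Des}[r]$. Hence $r$ is the only source. For every $w\in B$, (2) also gives

$$\mathrm{Pa}(w)\cap S\subseteq N(w)\cap S=N(r)\cap S=\mathrm{Pa}(r).\qquad∎$$

### B.2 Proof of Lemma 4.3

Parent sets in $\mathcal G[K]$ are cliques, so its skeleton is chordal. Let $a\to b$ be an edge of $\mathcal G[K]$. Maximum cardinality search on a chordal graph, started at any vertex, produces an ordering in which the earlier neighbors of each vertex form a clique (Tarjan & Yannakakis, 1984). Start it at $b$ and reorient the edges within $K$ by the resulting order. Call the new graph $\mathcal H$. It contains $b\to a$, and it is acyclic because $S$ and $S\cup K$ are prefix sets.

In both $\mathcal G$ and $\mathcal H$, the parents of a vertex of $K$ consist of $P$ and a clique in $K$. Every vertex of $P$ is adjacent to every vertex of $K$. So in both graphs, the v-structures at a vertex of $K$ correspond exactly to the nonadjacent pairs in $P$. The skeleton and all other parent sets are unchanged. Hence $\mathcal G$ and $\mathcal H$ are Markov equivalent.

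Let $I\in\mathcal I$. Since $B$ is uncut, either $K\subseteq I$ or $K\cap I=\varnothing$. In the first case $\mathcal G^I=\mathcal H^I$. In the second, all edges into $K$ survive the intervention, and the preceding paragraph applies to $\mathcal G^I$ and $\mathcal H^I$. So $\mathcal H$ is $\mathcal I$-equivalent to $\mathcal G$. ∎

### B.3 Proof of Lemma 4.4

Only nonadjacent pairs are deleted from $H$, so $H$ always contains a clique of size $\omega$. Step 4(c) therefore cannot end the loop before round $\omega$. Suppose the algorithm reaches Step 4(c) of round $\omega$. We show that $B=K$ and that $H$ is the skeleton of $\mathcal G[K]$. The loop then ends in this round, which proves both assertions.

Let $a,b\in K$ be nonadjacent, with $a$ earlier in a topological order. Put $T=\mathrm{Pa}(b)\cap B$. Then $T\cup\{b\}$ is a clique in $K$, so $|T|\le\omega-1$. By (F4), $a\perp b\mid S\cup T$. So $ab$ has been deleted from $H$, possibly using a different separating set. No split was returned at that time, so by Lemma 3.7 the vertices $a,b$ have no common child in $B$.

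Suppose $B\ne K$, and let $w$ be the first vertex of $B\setminus K$ in topological order. The set $T=\mathrm{Pa}(w)\cap B$ lies in $K$, and it is nonempty because $w\ne r$. By the preceding paragraph it is a clique, so $1\le|T|\le\omega$. Since $w\notin K$, the vertex $w$ is not regular. Hence some $u\in P$ is not a parent of $w$. By (F4), $u\perp w\mid S\cup T$, so the algorithm would have returned a split by round $|T|$. This is a contradiction.

Thus $B=K$, and every nonadjacent pair has been deleted from $H$. ∎

## Appendix C. Missing Proofs for Lower Bounds

### C.1 Proof of Lemma 7.1

Each $\tau_\ell$ is true by (F4). The pairs $\{u_\ell,x_\ell\}$ are the only nonadjacent pairs. Suppose $Z$ separates $u_\ell$ and $x_\ell$.

Let $\ell\ge1$. Each $c\in C_\ell$ lies on a path $u_\ell\to c\to x_\ell$, so $C_\ell\subseteq Z$. Fix such a $c$. For each $v\in W_{\ell-1}\setminus\{u_\ell\}$, the path $u_\ell\to c\leftarrow v\to x_\ell$ then forces $v\in Z$. Hence $Z\supseteq W_\ell\setminus\{u_\ell,x_\ell\}$. This inclusion is trivial for $\ell=0$.

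If any vertex follows $x_\ell$, the first one lies in $C_{\ell+1}$ and is a common child of $u_\ell$ and $x_\ell$. All later vertices are its descendants, since consecutive vertices after $x_0$ are adjacent. None of these vertices can be in $Z$. So $Z=W_\ell\setminus\{u_\ell,x_\ell\}$.

A true test $X\perp Y\mid Z$ implies $a\perp b\mid Z$ for all $a\in X$ and $b\in Y$. Each $Z$ separates at most one pair, so $|X|=|Y|=1$.

It remains to bound $s(\mathcal G)$. Let $a\to b$ be covered. The immediate predecessor of $b$ in the order is a parent of $b$, so it belongs to $\mathrm{Pa}[a]$ and must equal $a$. We cannot have $b=x_\ell$, because $u_\ell$ would be a parent of $a$ but not of $b$. We cannot have $a=x_\ell$, because $u_\ell$ would be a parent of $b$ but not of $a$. Thus $a$ and $b$ are consecutive vertices of one set $C_\ell$, and reversing the edge only reorders that set.

This argument applies to any ordering within the sets $C_\ell$. By Chickering's characterization, every equivalent DAG differs from $\mathcal G$ only within these sets. Hence $s(\mathcal G)\le s$. ∎

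### C.2 Proof of Lemma 7.2

Arrange $M$ uniformly at random, and choose each hidden $u_\ell$ uniformly from $W_{\ell-1}$. A uniform completion has this distribution conditioned on $u_j\notin C_j$. That event has probability at least $1-s/m\ge1/2$, so conditioning at most doubles any probability.

For a test $a\perp b\mid Z$ of hidden level $\ell$ to be true, three things must happen. The vertex $x_\ell$ must be $a$ or $b$. The vertices of $M$ preceding it must form a prescribed set of size $d=(\ell-i)q-1$. Finally, $u_\ell$ must be the other one of $a,b$. The probability is therefore at most

$$2\cdot\frac2m\cdot\binom{m-1}{d}^{-1}\cdot\frac1t.$$

We have $m-1-d=(j-\ell)q-1$. So $\min\{d,m-1-d\}$ equals $s$ at a frontier level and is at least $2s+1$ at every other hidden level. Since $t,m=\Theta(n)$, both bounds follow.

An essential graph determines all true tests, including $\tau_{i+1}$. This gives the last assertion. ∎

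### C.3 Proof of Lemma 7.3

**(1)** A top move chooses $x_{i+1}\in M$, an $s$-subset $C_{i+1}$ of the rest of $M$, and $u_{i+1}\in W_i$. There are $t\,m\binom{m-1}s$ choices, and their tests are distinct.

A bottom move chooses an $s$-subset $C_j\subseteq M\setminus\{u_j\}$, a vertex $x_{j-1}\in M\setminus C_j$, and a different vertex $u_{j-1}\in(W_i\cup M)\setminus C_j$. Its test determines, and is determined by, $C_j$ and the unordered pair $\{u_{j-1},x_{j-1}\}$. So each test belongs to at most two moves. There are $m^s/s!+O(n^{s-1})$ choices of $C_j$, and $t(m-s)+\binom{m-s}2$ choices of the pair.

Since $m$ is large, every choice on either side extends to a completion. This gives the stated counts.

**(2)** A move changes neither $W_i\cup M$ nor the recorded data of the other side. By the descriptions in (1), a move on the other side remains available, with the same test, unless it would place one of the $q$ vertices just placed. There are $O(n^s)$ such placements, each with at most $n$ choices of the vertex $u$. No new moves appear.

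**(3)** A successor of a top move involves exactly the vertices of $W_{i+2}$. It therefore determines the $2q$ vertices of $W_{i+2}\setminus W_i$. This leaves $O(1)$ possibilities for $(C_{i+1},x_{i+1})$ and at most $n$ for $u_{i+1}$.

Likewise, a successor of a bottom move determines the $2s+1$ vertices of $M\setminus W_{j-2}$. This leaves $O(1)$ possibilities for $(x_{j-1},C_j)$ and at most $n$ for $u_{j-1}$. ∎
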